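\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Verification of the Straight-Line Strategies and Their Barrier in the Active Defense of a Surface Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the target--attacker--defender game of Zhao, Ji and Zhao, a slow target moves on a plane, and an attacker and a defender of equal speed fly above it with positive capture radii. Those authors derive four regimes of straight-line strategies from the maximum principle and verify them one by one. They conclude that a level set of the resulting value is a barrier for plays that remain in these regimes. This article gives one short proof for all four regimes and for the same plays, with the optimal heading of the target understood to be unique. First, the smaller root of a quadratic gives explicit solutions of the Hamilton--Jacobi--Isaacs (HJI) equation. Next, one identity shows that the value in every regime is their upper envelope. The strategies and the barrier follow, without the monotonicity hypothesis of the original theorem. Finally, plays that leave the regimes are examined. The guarantee of the defending team extends to them, and so does that of the attacker from an evasion regime. An example shows that the guarantee of the attacker can fail from either crossing regime.
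\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} vessel under aerial attack can maneuver only horizontally, while the missile that threatens it and the interceptor that protects it maneuver in space. Zhao, Ji and Zhao~\cite{zhao} modeled this engagement as a game of a target ($T$), an attacker ($A$) and a defender ($D$). They found four regimes: interception takes place in the air or on the surface, and $T$ runs away from the interception point or across its foot. Their Theorems~1--3 give a value $V$ and strategies in each regime. Their main result, Theorem~4, states that the level set of $V$ at the capture radius is a semipermeable barrier, which decides the game while the state remains in the regimes.

Two methods are common for such games. The first finds candidate strategies and checks the HJI equation~\cite{isaacs}. It was applied to planar active defense in~\cite{garcia,shi} and to fixed convex targets in~\cite{yan,lee,fu}; in~\cite{yan}, the value is a convex program over a dominant region. The second confines the attacker to a set chosen in advance. For a faster pursuer, Dorothy et al.~\cite{dorothy} used a slightly enlarged Apollonius circle. With capture radii and possibly equal speeds, Ivanov and Koshkin~\cite{ivanov} used supporting half-spaces of the dominant region, and Zhao and Ji~\cite{helly} used the region itself. These three works concern targets that do not move.

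For the surface target, the only proof we know is that of~\cite{zhao}, which follows the first method. It applies the two-sided maximum principle with a state constraint, computes the gradient of $V$ regime by regime through the implicit function and envelope theorems, and needs a monotonicity lemma to compare $V$ with the distance from $A$ to $T$.

The present proof works with the dual of the minimization over the dominant region. For a fixed dual vector, this problem reduces to a quadratic equation. Taking envelopes of explicit solutions is a classical device, as in the formula of Hopf~\cite{hopf}, and we differentiate the envelope by the argument of Danskin~\cite{danskin}. The strategies and the formulas for $V$ and its gradient are due to~\cite{zhao}, but no result of that article is assumed. We contribute the following.
\begin{enumerate}
\item In place of the maximum principle and the separate verifications of~\cite{zhao}, one differentiation and one algebraic identity give the value, its gradient and the HJI equation in all four regimes.
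\item The barrier theorem of~\cite{zhao}, for plays that remain in the regimes, is proved without its monotonicity hypothesis. Nondegeneracy is used only as uniqueness of the best crossing.
\item Beyond that theorem, the restriction on the plays is removed for the $D$--$T$ team, and for $A$ in the evasion regimes. An example shows that it cannot be removed for $A$ in the crossing regimes.
\end{enumerate}

Section~\ref{sec:form} describes the game and the regimes. Section~\ref{sec:degree} treats the game of degree, and Section~\ref{sec:barrier} completes the proof of the barrier theorem. Section~\ref{sec:winning} contains the third contribution, on which that proof does not depend.

\section{Problem Formulation}\label{sec:form}

\subsection{Game Model}

Let $\mathcal S=\{z=0\}$ be the surface, $\mathcal H=\{z\ge0\}$ the airspace and $\hat z$ the upward unit vector. The horizontal part of a vector $\xi$ is $\xi_h$, and a \emph{heading} is a horizontal unit vector. The state is $\mathbf x=(A,D,T)\in\mathcal H\times\mathcal H\times\mathcal S$, and the dynamics $\dot{\mathbf x}=\mathbf f$ are
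\begin{equation}
\dot A=v_A,\qquad \dot D=v_D,\qquad \dot T=\gamma v_T .
\end{equation}
Here $0<\gamma<1$, the controls are measurable unit vectors, $v_T$ is a heading, and $\mathbf x(0)=\mathbf x_0$. Capture occurs when $|A-T|\le R$ and interception when $|A-D|\le r$, where $R,r>0$. Put
\[
w=A-D,\qquad k=\tfrac12\bigl(|w|^2-r^2\bigr).
\]
Only states with $k>0$ are considered, and $t_f\le\infty$ is the time of interception. At states with $A$ or $D$ on $\mathcal S$, derivatives are taken relative to the state space.

\begin{problem}[Game of Kind]
Decide whether $A$ can force capture before interception.
\end{problem}

\begin{problem}[Game of Degree]
With capture ignored, find a saddle point of the payoff $\liminf_{t\to t_f}|A-T|$, which $A$ minimizes and the $D$--$T$ team maximizes.
\end{problem}

For $t_f<\infty$, this payoff is the terminal distance used in~\cite{zhao}.

\subsection{Dominant Region and Regimes}

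The closed dominant region of $A$ is
\[
\mathcal R=\{q\in\mathcal H:\ |q-D|\ge|q-A|+r\},
\]
and the interception surface $\mathcal A^r$ is the part where equality holds. For any $q\in\mathbb R^3$ and $t=|q-A|$, expanding the squares gives
\begin{equation}\label{eq:square}
|q-D|^2-(t+r)^2=2\bigl[k+w\cdot(q-A)-rt\bigr].
\end{equation}
For $Q\in\mathcal A^r$, let $z$ be its height, $d=|Q-A|$ and $d_T=|(Q-T)_h|$. Let $a$ and $b$ be the unit vectors from $A$ and from $D$ toward $Q$. Then
\begin{equation}\label{eq:w}
w=(d+r)b-da,\qquad k=d\,(r-a\cdot w).
\end{equation}
If $T$ holds the heading $e$ while $A$ flies straight to $q$, their final distance is
\[
F_e(q)=\bigl|\,q-T-\gamma|q-A|\,e\,\bigr| .
\]

\begin{definition}\label{def}
A state belongs to $\Omega$ if there are $Q\in\mathcal A^r$ with $d_T>0$, a heading $e$, and numbers $\mu,\eta\ge0$ with $\eta z=0$ that have the following two properties. First, with $u=(Q-T)_h/d_T$, one of three cases holds.
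\begin{itemize}
\item[(a)] \emph{Evasion, in the air or on the surface:} $e=-u$.
\item[(b)] \emph{Crossing on the surface:} $e=u$, $d_T<\gamma d$, $|T-D|>|T-A|+r$, and $Q$ is the unique maximizer of $K(p)=\gamma|p-A|-|p-T|$ on $\mathcal A^r\cap\mathcal S$.
\item[(c)] \emph{Crossing in the air:} $e=u$, $d_T<\gamma d$, $z>0$, and $(e,Q)$ solves $\max_e\min_{q\in\mathcal A^r}F_e(q)$ with a unique maximizing heading. As in~\cite{zhao}, the minimum counts as zero if $A$ meets $T$, that is, if $F_e$ vanishes in $\mathcal R$.
\end{itemize}
Second, with
\begin{equation}\label{eq:V}
\begin{gathered}
V=F_e(Q),\qquad Vn=Q-T-\gamma de,\\
m=n-\eta\hat z,\qquad c=\gamma|m_h|,
\end{gathered}
\end{equation}
the multiplier equation
\begin{equation}\label{eq:mult}
m+ca=\mu(b-a)
\end{equation}
holds. The \emph{straight-line strategies} are the feedback laws $v_A=a$, $v_D=b$ and $v_T=e$.
\end{definition}

Lemma~\ref{lem:env} will show that the state determines these data. The strategies respect the surface, because $Q\in\mathcal H$. In each case, $Vn_h=-(\gamma d\pm d_T)e$, with the plus sign for evasion. Since $\eta z=0$, we have $|m|\ge1$ and $c\le\gamma$. Hence
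\begin{equation}\label{eq:facts}
m_h=-|m_h|e\ne0,\quad m\cdot n=1,\quad \mu|a-b|\ge1-\gamma .
\end{equation}

\begin{remark}\label{rem:scope}
The number $V=\sqrt{(\gamma d\pm d_T)^2+z^2}$ is the value stated in~\cite[Thms.~1--3]{zhao}, and the components of \eqref{eq:mult} are the multiplier equations in those statements. Case (a) covers their Theorems~1 and~2(i), case (b) their Theorem~2(ii), and case (c) their Theorem~3. Thus $\Omega$ contains the open set on which their Theorem~4 is stated. Their nondegenerate maximizers are read here as unique. This reading is necessary: at a tie, the strategies are ambiguous and $V$ need not be differentiable (Example~\ref{ex}).
\end{remark}

\section{Game of Degree}\label{sec:degree}

We first construct a family of solutions of the HJI equation, and then show that $V$ is its upper envelope.

\subsection{Explicit Solutions}

For any $m\in\mathbb R^3$, let $c=\gamma|m_h|$, let $e$ be a heading with $m_h=-|m_h|e$, and consider the quadratic
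\begin{align*}
\pi(s)&=|m-sw|^2-(c+sr)^2\\
&=2ks^2-2(m\cdot w+cr)s+|m|^2-c^2 .
\end{align*}
Let $\mathcal U$ be the open set of pairs $(m,\mathbf x)$ for which $\pi$ has two distinct positive roots; here $A$ and $D$ may lie anywhere in $\mathbb R^3$, with $k>0$. With $s$ the smaller root, define
\begin{equation}
\phi_m(\mathbf x)=m\cdot(A-T)-sk .
\end{equation}
This function is smooth in $\mathbf x$, and its gradient is continuous in $(m,\mathbf x)$.

At any positive root, $a=(sw-m)/(c+sr)$ is a unit vector, and
\begin{equation}\label{eq:slope}
\pi'(s)=-2(c+sr)(r-a\cdot w).
\end{equation}
So a positive root is the smaller of two exactly when $r-a\cdot w>0$. On $\mathcal U$, put
\[
d=\frac{k}{r-a\cdot w},\qquad b=\frac{w+da}{d+r},\qquad \mu=s(d+r).
\]
By \eqref{eq:square} at $q=A+da$, $b$ is a unit vector.

\begin{lemma}\label{lem:phi}
On $\mathcal U$, the gradient of $\phi_m$ in $(A,D,T)$ is
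\begin{equation}\label{eq:grad}
\nabla\phi_m=\bigl(-(\mu+c)a,\ \mu b,\ |m_h|e\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:rate}
\begin{aligned}
\nabla\phi_m\cdot\mathbf f={}&(\mu+c)(1-a\cdot v_A)\\
&-\mu(1-b\cdot v_D)-c(1-e\cdot v_T).
\end{aligned}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Differentiating $|sw-m|=c+sr$ gives $\nabla_ws=sa/(r-a\cdot w)$. Hence $\nabla_w(sk)=sw+sda=\mu b$. The gradients in $D$ and $T$ are therefore $\mu b$ and $-m_h$. The gradient in $A$ is $m-sw-sda=-(c+sr+sd)a$. In \eqref{eq:rate}, the constant terms cancel.
\end{IEEEproof}

\subsection{The Value as an Envelope}

Let $M$ be the set of vectors $m$ for which $m_h+\max(m_z,0)\hat z$ has length at most one. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:M}
m\cdot\xi\le|\xi|\qquad(m\in M,\ \xi\in\mathcal H),
\end{equation}
and equality for a unit vector $\xi$ forces $m_h=\xi_h$. Call $(m,s)$ \emph{feasible} if $m\in M$, $s\ge0$ and $|m-sw|\le c+sr$. At every state, define
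\begin{equation}\label{eq:W}
W(\mathbf x)=\max_{(m,s)\text{ feasible}}\ \bigl[m\cdot(A-T)-sk\bigr].
\end{equation}
The pair $(0,0)$ is feasible. Feasible pairs with a nonnegative objective satisfy $sk\le|A-T|$ and $|m|\le\gamma+s(r+|w|)$. So the maximum exists, the maximizers are locally bounded in $\mathbf x$, and
\begin{equation}\label{eq:below}
0\le W(\mathbf x)\le|A-T| .
\end{equation}
If $m\in M$ and $(m,\mathbf x)\in\mathcal U$, the best $s$ for this $m$ is the smaller root of $\pi$, and the objective is then $\phi_m(\mathbf x)$.

\begin{lemma}\label{lem:env}
At a state of $\Omega$, $W=V$. The only maximizer in \eqref{eq:W} consists of the vector $m$ in \eqref{eq:V} and $s=\mu/(d+r)$. Moreover, $(m,\mathbf x)\in\mathcal U$, and the quantities $a,b,d,e,\mu$ of Lemma~\ref{lem:phi} are those of Definition~\ref{def}.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: an identity.} Let $(m',s')$ be feasible, with associated $c'$ and $e'$ and with objective $L'$. For $q\in\mathcal R$ and $t=|q-A|$,
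\begin{equation}\label{eq:gap}
\begin{aligned}
m'\cdot(q&-T-\gamma te')-L'\\
={}&\bigl[(m'-s'w)\cdot(q-A)+(c'+s'r)t\bigr]\\
&+s'\bigl[k+w\cdot(q-A)-rt\bigr].
\end{aligned}
\end{equation}
The first bracket is nonnegative by feasibility, and the second by \eqref{eq:square}. With \eqref{eq:M}, this gives $L'\le F_{e'}(q)$ for every $q\in\mathcal R$.

\emph{Step 2: $V$ is attained.} By \eqref{eq:w}, $\mu(b-a)=s(w-ra)$, so \eqref{eq:mult} reads
\begin{equation}\label{eq:root}
m-sw=-(c+sr)a .
\end{equation}
Thus $s$ is a root of $\pi$, positive by \eqref{eq:facts}. It is the smaller of two, because $r-a\cdot w=k/d>0$. This proves the last claim of the lemma. Also, $m\in M$ because $\eta z=0$. For the pair $(m,s)$ and $q=Q$, both brackets in \eqref{eq:gap} vanish, so the objective is $m\cdot Vn=V$.

\emph{Step 3: every heading $e'\ne e$ has a reply $q\in\mathcal R$ with $F_{e'}(q)<V$.} In case (a), take $q=Q$, since $-u$ is the only heading that maximizes $F_{e'}(Q)$. In case (c), the claim is part of the definition. In case (b), follow $T+\gamma te'$ up to the first $t$ at which this point is at distance $t$ from $A$; such a $t$ exists because $\gamma<1$. If the point lies in $\mathcal R$, then $F_{e'}$ vanishes there. Otherwise, the ray has crossed $\mathcal A^r$ at an earlier point $p\neq Q$, and $F_{e'}(p)=K(p)<K(Q)=V$.

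\emph{Step 4: no other pair reaches $V$.} Suppose that $L'\ge V$. Steps~1 and~3 force $e'=e$. Then \eqref{eq:gap} at $q=Q$ gives $V\le L'\le Vm'\cdot n\le V$. Hence $m'_h=n_h=m_h$, and the first bracket vanishes, so $(m',s')$ also satisfies \eqref{eq:root}. The horizontal parts of the two equations give
\[
s'(w-ra)_h=m_h+ca_h=s(w-ra)_h .
\]
The middle term is nonzero because $c<|m_h|$. Therefore $s'=s$ and $m'=m$.
\end{IEEEproof}

\begin{theorem}[All four regimes]\label{thm:hji}
The function $W$, which equals $V$ on $\Omega$, is Lipschitz near each state of $\Omega$ and differentiable at it, with the gradient \eqref{eq:grad}. This gradient and $a,b,d,e$ are continuous on $\Omega$, so $V$ is $C^1$ on every open subset of $\Omega$. On $\Omega$, the HJI equation
\begin{equation}\label{eq:hji}
\min_{v_A}\,\max_{v_D,v_T}\ \nabla V\cdot\mathbf f=0
\end{equation}
holds, and the straight-line strategies form its only saddle point.
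\end{theorem}

\begin{IEEEproof}
Let $\mathbf x_0\in\Omega$ have the maximizer $(m_0,s_0)$, and choose a maximizer $(m(\mathbf x),s(\mathbf x))$ at each nearby state. Since $W\ge\phi_{m_0}$ near $\mathbf x_0$, every limit point of these pairs as $\mathbf x\to\mathbf x_0$ is feasible at $\mathbf x_0$ and has an objective of at least $V(\mathbf x_0)$. By Lemma~\ref{lem:env}, $m(\mathbf x)\to m_0$. As $\mathcal U$ is open, all $\mathbf x,\mathbf x'$ near $\mathbf x_0$ satisfy
\begin{align*}
\phi_{m(\mathbf x)}(\mathbf x')-\phi_{m(\mathbf x)}(\mathbf x)&\le W(\mathbf x')-W(\mathbf x)\\
&\le\phi_{m(\mathbf x')}(\mathbf x')-\phi_{m(\mathbf x')}(\mathbf x).
\end{align*}
The regularity claims follow from the mean value theorem and the continuity of the quantities of Lemma~\ref{lem:phi} at $(m_0,\mathbf x_0)$. Hence $\nabla V\cdot\mathbf f$ is given by \eqref{eq:rate}. Since $\mu,c>0$, the remaining claims follow.
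\end{IEEEproof}

\subsection{Saddle Point}

\begin{theorem}[Saddle point in $\Omega$]\label{thm:saddle}
Let $\mathbf x_0\in\Omega$.

(i) If $D$ and $T$ use the straight-line strategies, then $|A-T|\ge V(\mathbf x_0)$ as long as the state stays in $\Omega$, whatever $A$ does.

(ii) If $A$ uses its straight-line strategy and the state stays in $\Omega$ on $[0,t_f)$, then the payoff is at most $V(\mathbf x_0)$, whatever $D$ and $T$ do.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:hji} and \eqref{eq:rate}, $V$ is nondecreasing along the play in (i) and nonincreasing in (ii). With \eqref{eq:below}, this proves (i). For (ii), \eqref{eq:V} gives
\begin{equation}\label{eq:AT}
A-T=Vn-d(a-\gamma e),
\end{equation}
so $|A-T|\le V(\mathbf x_0)+2d$. As $d$ is positive and continuous, it suffices to rule out a bound $d\ge d_0>0$ on $[0,t_f)$. Suppose that such a bound holds.

By \eqref{eq:w} and $|w|-r\le k/r$,
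\[
\dot k=w\cdot(a-v_D)\ge r-k/d-|w|\ge-(1/d_0+1/r)k .
\]
So $k$ never reaches zero, and $t_f=\infty$.

It remains to exclude an endless chase, which we do by showing that $A$ would settle on one direction and pass $T$. Put $\alpha=|a-b|$, $\beta=|b-v_D|$, $\ell=d+r$ and $\rho=\sqrt{2k}$. By \eqref{eq:w}, $\rho=\sqrt{d\ell}\,\alpha$ and $\dot k\le\ell(\beta^2-\alpha^2)/2$. With $C=\sqrt{1+r/d_0}$, \eqref{eq:rate} and \eqref{eq:facts}, we obtain
\[
2\dot\rho\le C\beta^2/\alpha-\alpha,\qquad
-2\dot V\ge\mu\beta^2\ge(1-\gamma)\beta^2/\alpha .
\]
Since $V\ge0$, $\beta^2/\alpha$ is integrable on $[0,\infty)$. Hence $\rho$ converges and $\alpha$ is integrable. The limit of $\rho$ is zero, because $\alpha\ge\rho/\ell$ and $\ell=O(1+t)$ by \eqref{eq:AT}. Next, $|\dot w|\le\alpha+\beta\le2\alpha+\beta^2/\alpha$, so $w$ converges. As $|w-ra|=\ell\alpha\le C\rho$, the velocity $a$ of $A$ converges too. Therefore $(A-T)\cdot a\ge(1-\gamma)t-o(t)$. But \eqref{eq:AT} gives $(A-T)\cdot a\le V(\mathbf x_0)$, a contradiction.
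\end{IEEEproof}

\section{Game of Kind}

\subsection{Barrier}\label{sec:barrier}

By Remark~\ref{rem:scope}, the next statement contains~\cite[Thm.~4]{zhao}.

\begin{theorem}[Barrier]\label{thm:barrier}
Let $\mathbf x_0\in\Omega$.

(i) If $V(\mathbf x_0)>R$, the straight-line strategies of $D$ and $T$ prevent capture as long as the state stays in $\Omega$, against every control of $A$.

(ii) If $V(\mathbf x_0)<R$, the straight-line strategy of $A$ achieves capture in finite time and before interception, against all controls of $D$ and $T$, unless the state leaves $\Omega$ first.

(iii) For plays in $\Omega$, the barrier is therefore $\{\mathbf x\in\Omega:V(\mathbf x)=R\}$, and it is semipermeable.
\end{theorem}

\begin{IEEEproof}
Part (i) follows from Theorem~\ref{thm:saddle}(i). If (ii) failed, the state would stay in $\Omega$ with $|A-T|>R$ on $[0,t_f)$, contrary to Theorem~\ref{thm:saddle}(ii). The level set separates these two outcomes. On it, $\nabla V\ne0$ by \eqref{eq:grad}, and semipermeability is \eqref{eq:hji}.
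\end{IEEEproof}

\begin{remark}\label{rem:mono}
In~\cite[Lemma~5]{zhao}, the bound $V\le|A-T|$ is derived from the hypothesis that $|A-T|$ is decreasing at the end of the straight play. Here it is \eqref{eq:below}. The hypothesis in fact always holds: by \eqref{eq:mult}, the rate in question is $n\cdot(a-\gamma e)=-\mu(1-a\cdot b)+\eta a_z<0$. The two estimates in the proof of Theorem~\ref{thm:saddle}(ii) justify the behavior at interception and in its absence, which~\cite{zhao} asserts briefly.
\end{remark}

\subsection{Winning Regions}\label{sec:winning}

Theorem~\ref{thm:barrier}, like its original, concerns plays that stay in $\Omega$. Freezing $m$ removes this restriction for the team, much as freezing the Apollonius circle does in~\cite{dorothy}.

\begin{proposition}\label{prop}
Allow plays to leave $\Omega$.

(i) If $m\in M$ and $(m,\mathbf x_0)\in\mathcal U$, the team can keep $|A-T|\ge\phi_m(\mathbf x_0)$ until interception. In particular, it secures $V(\mathbf x_0)$ from every $\mathbf x_0\in\Omega$.

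(ii) From a state in case (a), $A$ secures a payoff of at most $V(\mathbf x_0)$. There, $V$ is the value of the unrestricted game.
\end{proposition}

\begin{IEEEproof}
(i) Keep $m$ fixed. Let $T$ hold $e$, and let a virtual defender, which ignores the surface, use the smooth feedback $b$ of Lemma~\ref{lem:phi}. While $(m,\mathbf x)\in\mathcal U$, \eqref{eq:M} and \eqref{eq:rate} give $|A-T|\ge\phi_m(\mathbf x)\ge\phi_m(\mathbf x_0)$.

We check that the roots of $\pi$ stay positive and distinct. First, $s\ge(|m|-c)/(|w|+r)>0$. Second, the quantity $\sigma=-\pi'(s)/2=m\cdot w+cr-2sk$ satisfies
\[
\dot\sigma=m\cdot(v_A-b)+\mu|v_A-b|^2\ge-\frac{|m|^2}{4\mu}\ge-\frac{|m|^2}{4s^2kr}\,\sigma ,
\]
since $\mu\sigma\ge s^2kr$ by \eqref{eq:slope}. So $\sigma$ cannot reach zero before $k$ does. The real defender copies the virtual one, with the height replaced by its absolute value. It has unit speed, stays in $\mathcal H$ and is at least as close to $A$, so it intercepts no later.

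(ii) Let $A$ fly straight to the initial point $Q$. At $q=A+ta$, the right-hand side of \eqref{eq:square} is $2k(1-t/d)$, so interception is impossible before time $d$. At that time, $|A-T|^2\le(d_T+\gamma d)^2+z^2=V(\mathbf x_0)^2$. Afterwards, the faster player $A$ maintains this bound by pursuing $T$.
\end{IEEEproof}

Part (ii) does not extend to the crossings.

\begin{example}\label{ex}
Let $\gamma=31/35$ and $r=10$, and let $\bar{\mathbf x}$ be the state
\[
A=(0,0,0),\quad D=(-14,0,0),\quad T=(11,0,0).
\]
For $p\in\mathcal A^r\cap\mathcal S$ and $t=|p-A|$, \eqref{eq:square} gives $14p_x=10t-48$, so
\[
K(p)=\gamma t-\sqrt{(t-55/7)^2+6600/49}.
\]
This function of $t$ has a negative second derivative and the maximum $11/7$ at $t=30$. The maximizers are $Q_\pm=(18,\pm24,0)$. They satisfy \eqref{eq:mult} with $\mu=44/35$, $\eta=0$, $m_\pm=-e_\pm$ and the horizontal vectors
\[
a_\pm=\bigl(\tfrac35,\pm\tfrac45\bigr),\quad
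b_\pm=\bigl(\tfrac45,\pm\tfrac35\bigr),\quad
e_\pm=\bigl(\tfrac7{25},\pm\tfrac{24}{25}\bigr).
\]
Since $e_+\ne e_-$, $\max K$ is not differentiable in $T$ at $\bar{\mathbf x}$. By Step~2 of Lemma~\ref{lem:env}, both functions $\phi_\pm=\phi_{m_\pm}$ are smooth near $\bar{\mathbf x}$ and equal $11/7$ at $\bar{\mathbf x}$.

Let the team hold $b_+$ and $e_+$ for a short time, and let $v$, with $|v|\le1$, be the mean velocity of $A$. By \eqref{eq:rate}, the first-order rate of $\phi_+$ is positive unless $v=a_+$. For $v=a_+$, the rate of $\phi_-$ is
\[
2\Bigl[\tfrac{75}{35}\bigl(\tfrac45\bigr)^2-\tfrac{44}{35}\bigl(\tfrac35\bigr)^2-\tfrac{31}{35}\bigl(\tfrac{24}{25}\bigr)^2\Bigr]=\tfrac{4488}{21875}>0 .
\]
By compactness, the larger of the two rates has a positive lower bound over $v$. Hence there is an $R$ slightly above $11/7$ such that, from every state near $\bar{\mathbf x}$, this short move raises $\max(\phi_+,\phi_-)$ above $R$, whatever $A$ does. During the move, $|A-T|$ stays near $11$. By Proposition~\ref{prop}(i), the team then prevents capture altogether.

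Now move $T$ to $(11,\theta,0)$ with a small $\theta>0$. Then $K$ is larger at each point with $p_y>0$ than at its mirror image, so it has a unique and nondegenerate maximizer $Q$ near $Q_+$. Its Lagrange condition is \eqref{eq:mult}, with $\eta=0$ and $\mu$ near $44/35$. The state is thus in case (b), and $V<R$, yet $A$ cannot force capture. By \eqref{eq:gap} and Remark~\ref{rem:mono}, it also meets the remaining hypotheses of~\cite[Thm.~2(ii), Lemma~5]{zhao}.

For case (c), fix $\theta$ and lift $A$ to a small height $h$. At $h=0$, the first bracket of \eqref{eq:gap} makes $Q$ the unique and nondegenerate minimizer of $F_e$ on the whole sheet $|q-D|=|q-A|+r$. The replies of Step~3 bound the inner minimum by $K(p)$ or by zero, which makes $e$ the unique and nondegenerate maximizing heading. Both properties persist for small $h$, and the Lagrange condition is \eqref{eq:mult} with $\eta=0$. Its vertical component reads
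\[
z\Bigl(\frac1V+\frac{\mu+c}{d}-\frac{\mu}{d+r}\Bigr)=\frac{(\mu+c)h}{d},
\]
so $z>0$. This state is in case (c), again with $V<R$ and no forced capture.
\end{example}

\begin{remark}
The example does not contradict Theorem~\ref{thm:barrier}, since the team drives the state out of $\Omega$. It shows that the optimality of the crossings in~\cite[Thms.~2(ii) and~3]{zhao}, and the identification of the barrier in~\cite[Thm.~4(iii)]{zhao}, must be read with the restriction stated in~\cite[Thm.~4(i),~(ii)]{zhao}. Without it, they are false.
\end{remark}

\section{Conclusion}

On the four regimes of~\cite{zhao}, with a unique optimal heading, the value is the upper envelope of explicit HJI solutions obtained from one quadratic. This representation has given the strategies, the saddle point and the barrier for plays that stay in the regimes, with no maximum principle and no monotonicity hypothesis. For unrestricted plays, the same function is the value from the evasion regimes. From the crossing regimes, it is a lower bound that can be strict. The exact unrestricted value near a tie between two crossings is not determined here.

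\end{document}
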